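# Recursive Quantile Estimation: The Effect of Deleting an Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does the averaged stochastic gradient descent (SGD) estimate of a $\tau$-quantile change when one of $n$ observations is deleted? The sample quantile moves by order $1/n$. We show that the SGD estimate with learning rates $c_\gamma k^{-\beta}$ moves by the larger order $n^{-(1+\beta)/2}$. As a function of the position of the deleted observation, the rescaled change converges to a time-changed Brownian motion. The effect is arithmetic: for a block of $r$ deletions it disappears exactly when $r\tau$ is an integer. For the median, deleting two adjacent observations therefore matters much less than deleting one. The cause is a nearly conserved quantity of the recursion, which also determines its exact dependence on the initial value. As an application, we show that the jackknife bias correction diverges and that the jackknife variance estimate is too large by a factor of order $n^{1-\beta}$.

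**Keywords:** Algorithmic stability, quantiles, stochastic gradient descent, Polyak-Ruppert averaging, jackknife

## 1. Introduction

The recursion of Robbins and Monro (1951) estimates a quantile of a data stream with constant memory. After averaging (Ruppert, 1988; Polyak and Juditsky, 1992), it has the same limit law as the sample quantile, and much is now known about its distance from the target. Chen et al. (2023) proved exponential tail bounds. Chen et al. (2025) obtained a uniform Bahadur representation for a smoothed version, and Wei et al. (2025) developed a limit theory for constant learning rates.

This paper asks about the distance between two runs of the algorithm: what happens to the estimate if one observation is removed from the stream? This quantity underlies the jackknife, cross-validation and influence diagnostics. Since the estimator is asymptotically linear with a bounded influence function, one expects a change of order $1/n$, with a sign determined by the deleted observation.

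Both expectations turn out to be wrong. We find the exact order of the change, a finite sample bound that is uniform over the deleted position, and a functional limit theorem. The proofs rest on the *phase* of two runs, which is their gap divided by the learning rate, taken modulo one. We show that the phase is asymptotically conserved and that it determines the variance of the accumulated gap. The same method shows that runs from generic different initial values stay apart at the scale of the learning rate forever.

For smooth losses, runs on nearly identical data are compared by contraction arguments (Hardt et al., 2016; Li et al., 2026). These do not apply to the discontinuous quantile score. Bassily et al. (2020) treated general Lipschitz convex losses. Their bound, which is sharp in high dimension, contains the square root of the sum of squared learning rates. Even when restricted to the last $n/2$ steps, this term has order $n^{1/2-\beta}$ and exceeds the standard error. The remainder bound in the Bahadur representation of Chen et al. (2025) is at best of order $n^{-2/3}$, which is also too large to detect the effect studied here.

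The closest structural result is due to Wei et al. (2025). They showed that, for a constant learning rate and rational $\tau$, the iterates form a periodic Markov chain on a lattice. For a constant rate the phase is trivially conserved. Decreasing rates destroy the lattice, and our point is that the phase survives. The gap between two runs also resembles the random folding maps of Abrams et al. (2003). Gorodetski and Kleptsyn (2014) studied other random piecewise translations in dimension one, which do synchronize.

Section 2 states the problem and explains the mechanism. Section 3 contains the main results, and Section 4 applies them to the jackknife. Section 5 concludes. The proofs for Section 3 are collected in Section 6.

We write $\|\cdot\|_q$ for the $L^q$ norm, where $q\ge2$ is arbitrary, and $\mathcal N$ for a standard normal variable. The distance from $u$ to the nearest integer is $d(u)$, and
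$$\psi(u)=d(u)(1-d(u)).$$
The function $\psi$ is even, 1-periodic and 1-Lipschitz, and $\psi(u)=u(1-u)$ on $[0,1]$. Constants $c,C$ and those in $\lesssim$ and $\asymp$ may depend on $q$, the distribution, $\tau,\beta,c_\gamma$, the block length $r$ and a bound on the initial values. They never depend on time indices.

## 2. Overview of the Problem

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$ and density $f$. Fix $\tau\in(0,1)$, let $F(Q)=\tau$, and put $f_0=f(Q)$. Starting from $Y_0=y$, define
$$Y_k=Y_{k-1}+\gamma_k\big(\tau-\mathbf 1_{X_k\le Y_{k-1}}\big),\qquad \bar Y_n=\frac1n\sum_{k=1}^nY_k, \tag{1}$$
where $\gamma_k=c_\gamma k^{-\beta}$, $c_\gamma>0$ and $1/2<\beta<1$. Up to an index shift, this is the estimator of Chen et al. (2023). We write $Y_k(y)$ when the initial value matters. The limit law of $\sqrt n(\bar Y_n-Q)$ is $N(0,\tau(1-\tau)/f_0^2)$ (Bardou et al., 2009).

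Fix $r\ge1$. For $r\le m\le n$, delete $X_{m-r+1},\dots,X_m$ and apply (1) to the remaining $n-r$ observations. Call the averaged estimate $\bar Y_n^{(m)}$. We study
$$\Delta_{n,m}=\bar Y_n^{(m)}-\bar Y_n .$$
For comparison, let $\Delta^*_{n,m}$ be the change in $\bar Y_n$ when $X_m$ is replaced by an independent copy $X_m^*$.

To see the mechanism, consider the median with a constant learning rate $\gamma$. Two runs move in parallel unless an observation falls between them, in which case their gap changes by $\gamma$. One deletion creates a gap of $\pm\gamma/2$, which can change sign but never close. Two deletions create a gap of $0$ or $\pm\gamma$, which the next observation between the runs closes.

With decreasing rates, step $k$ perturbs the normalized gap by order $1/k$. These perturbations are not absolutely summable, so it is not clear that any of this picture remains. We will show that they cancel. The relevant scale is
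$$a_n=\frac1n\Big(\frac{2\Gamma_n}{f_0}\Big)^{1/2}\asymp n^{-(1+\beta)/2},\qquad\text{where }\Gamma_n=\sum_{k=1}^n\gamma_k\sim\frac{c_\gamma n^{1-\beta}}{1-\beta}.$$

## 3. Theoretical Results

We use the condition of Chen et al. (2023), for one coordinate and one quantile level.

**Assumption 3.1** *The density is differentiable, $\sup_x|f'(x)|\le c_f<\infty$, and $f_0>0$.*

This implies $|f|_\infty:=\sup_xf(x)<\infty$. No moments of the data are required.

### 3.1 Deleting and Replacing Observations

**Theorem 3.1** *Under Assumption 3.1, for all $n>r$,*
$$\Big\|\max_{r\le m\le n}|\Delta_{n,m}|\Big\|_q\lesssim a_n. \tag{2}$$
*Let $W$ be a standard Brownian motion. For every $t_0\in(0,1)$, weakly in $D[t_0,1]$,*
$$\big(a_n^{-1}\Delta_{n,\lfloor nt\rfloor}\big)_{t}\ \Rightarrow\ \big(\sqrt{\psi(r\tau)}\;W(1-t^{1-\beta})\big)_{t}. \tag{3}$$

For $r=1$ we have $\psi(\tau)=\tau(1-\tau)>0$, so (2) is sharp at every quantile level. The limit in (3) is continuous. To first order, neighboring observations thus have the same deletion effect, whichever side of $Q$ they lie on.

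The limit vanishes exactly when $r\tau$ is an integer. In that case the classical order returns.

**Theorem 3.2** *Under Assumption 3.1, if $r\tau$ is an integer, then for all $n>r$ and $r\le m\le n$,*
$$\|\Delta_{n,m}\|_2\lesssim\frac1n\Big(\frac nm\Big)^{(1-\beta)/2}. \tag{4}$$
*For every $\tau$ and $1\le m\le n$, the same bound holds for $\Delta^*_{n,m}$.*

Stability under replacement and stability under deletion therefore hold at different polynomial rates. The bound for replacement is sharp on average over $m$. It gives $\sum_m\|\Delta^*_{n,m}\|_2^2\lesssim1/n$, while the Efron–Stein inequality bounds this sum below by $2\operatorname{Var}(\bar Y_n)$.

### 3.2 Changing the Initial Value

The next theorem shows that the phase converges. Its limit is never zero unless the two runs meet exactly.

**Theorem 3.3** *Under Assumption 3.1, fix $y,y'$ and let $u_n=(Y_n(y)-Y_n(y'))/\gamma_n$. There is a random variable $U\in[0,1)$ with $\|d(u_n-U)\|_q\lesssim\Gamma_n^{-1/2}$. Almost surely, one of the following holds.*

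*(i) The runs coincide from some finite time on, and $U=0$.*

*(ii) We have $0<U<1$, the limit points of $u_n$ are $U$ and $U-1$, and*
$$n^{-1}\#\{k\le n:Y_k(y)<Y_k(y')\}\to U.$$

*Case (i) is possible only if $y-y'$ lies in the countable set of finite sums of terms $\pm\gamma_k$. Moreover, with $\mathcal N$ independent of $U$,*
$$a_n^{-1}\big(\bar Y_n(y)-\bar Y_n(y')\big)\xrightarrow{d}\sqrt{U(1-U)}\,\mathcal N. \tag{5}$$

When the initial value ranges over an interval that is at least one step long, the spread of the estimates has a distribution-free limit.

**Theorem 3.4** *Under Assumption 3.1, let $I_0=[y_0,y_1)$ have length $L_0\ge\gamma_1$. For every $n\ge1$, the set $I_n=\{Y_n(y):y\in I_0\}$ is an interval, and its length satisfies $L_n\ge\gamma_n$ and $\|L_n-\gamma_n\|_q\lesssim1/n$. With $B$ a standard Brownian bridge,*
$$a_n^{-1}\sup_{y,y'\in I_0}|\bar Y_n(y)-\bar Y_n(y')|\xrightarrow{d}\max_{[0,1]}B-\min_{[0,1]}B. \tag{6}$$

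The limit is the distribution of Kuiper (1960). The bridge is indexed by the circle of phases.

## 4. Application to the Jackknife

Let $n=Nr$ and split the stream into $N$ consecutive groups of size $r$. Put $\bar\Delta=N^{-1}\sum_{i=1}^N\Delta_{n,ir}$. The jackknife bias-corrected estimate and variance estimate (see Miller, 1974) are
$$\widetilde Q_n=\bar Y_n-(N-1)\bar\Delta,\qquad \widehat v_n=\frac{N-1}N\sum_{i=1}^N(\Delta_{n,ir}-\bar\Delta)^2 .$$
The ordinary jackknife has $r=1$. For the sample median, its variance estimate is inconsistent but has the correct order $1/n$ (Efron, 1982). For the recursive estimator the order itself is wrong.

**Theorem 4.1** *Under Assumption 3.1, let $Z(t)=W(1-t^{1-\beta})$ and $\bar Z=\int_0^1Z(t)\,dt$. If $r\tau$ is not an integer, in particular if $r=1$, then*
$$n^{-(1-\beta)/2}(\widetilde Q_n-Q)\xrightarrow{d}N\Big(0,\frac{2c_\gamma\psi(r\tau)}{r^2(3-\beta)f_0}\Big),$$
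$$n^\beta\,\widehat v_n\xrightarrow{d}\frac{2c_\gamma\psi(r\tau)}{r(1-\beta)f_0}\int_0^1(Z(t)-\bar Z)^2dt .$$
*Hence $|\widetilde Q_n|\to\infty$ and $n\widehat v_n\to\infty$ in probability. If $r\tau$ is an integer, then $\mathbb E\widehat v_n\lesssim1/n$.*

**Proof** Consider $N^{-1}\sum_i(\Delta_{n,ir}/a_n)^j$ for $j=1,2$. By (2), the terms with $i<t_0N$ contribute $O(t_0)$ in $L^1$. The other terms form Riemann sums of the process in (3). Letting $t_0\to0$, we obtain the joint convergence
$$\frac{\bar\Delta}{a_n}\xrightarrow{d}\sqrt{\psi(r\tau)}\,\bar Z,\qquad\frac{\widehat v_n}{Na_n^2}\xrightarrow{d}\psi(r\tau)\int_0^1(Z-\bar Z)^2dt .$$
The variable $\bar Z$ is centered normal with variance $\iint(1-(s\vee t)^{1-\beta})\,ds\,dt=(1-\beta)/(3-\beta)$. Since $\bar Y_n\to Q$ in probability, inserting $a_n$ gives both limits. If $r\tau$ is an integer, (4) gives $\mathbb E\widehat v_n\le\sum_i\mathbb E\Delta_{n,ir}^2\lesssim n^{-2}\sum_{i\le N}(n/i)^{1-\beta}\lesssim1/n$. ■

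For $r=1$, the mean of the second limit corresponds to overstating the asymptotic variance by the factor $2c_\gamma f_0n^{1-\beta}/((2-\beta)(3-\beta))$. For the standard normal median with $c_\gamma=1$, $\beta=0.7$ and $n=10^6$, this factor is about 17.

## 5. Conclusion

The recursive quantile estimator keeps a permanent record of perturbations in its phase. Deleting an observation shifts the phase by $\tau$, while replacing one leaves it unchanged. This determines the sensitivity of the averaged estimate to deletions and to the initial value. It also shows that a jackknife with fixed group size $r$ has a variance estimate of order $O_{\mathbb P}(1/n)$ if and only if $r\tau$ is an integer. We do not claim that the jackknife is consistent in that case.

## 6. Proofs for Results in Section 3

We use two facts from Hall and Heyde (1980, Theorem 2.11 and Corollary 3.1). Let $M_n$ be sums of uniformly bounded martingale differences for one fixed filtration, where the differences may depend on $n$. Write $\langle M_n\rangle$ for the sum of conditional variances. First,
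$$\|M_n\|_q\lesssim1+\|\langle M_n\rangle\|_q^{1/2}. \tag{7}$$
Second, if $\langle M_n\rangle/\Gamma_n$ converges in probability to a finite random variable $v$, then $M_n/\Gamma_n^{1/2}\xrightarrow{d}v^{1/2}\mathcal N$ with $\mathcal N$ independent of $v$.

We also use that a fixed polynomial rate in every $L^q$ implies almost sure convergence, by the Borel–Cantelli lemma.

### 6.1 The Gap Between Two Runs

Let $\mathcal F_k=\sigma(X_i,X_i^*:i\le k)$. A *run* is a sequence of one of three types:

- the recursion (1);
- the recursion (1) with $X_m$ replaced by $X_m^*$;
- the sequence $Y^{(m)}$ that follows (1) up to time $m-r$, stays constant until time $m$, and uses $X_k$ with learning rate $\gamma_{k-r}$ at times $k>m$.

The replaced or deleted indices are called *exceptional*. At time $k$, a run has the law of $Y_j(y)$ for some $j\in[k-r,k]$.

For a run $V$, put
$$\eta_k(V)=(V_k-V_{k-1})/\gamma_k-(\tau-\mathbf 1_{X_k\le V_{k-1}}).$$
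This lies in $\{0,\pm1\}$ at a replaced index and in $\{-\tau,1-\tau\}$ at a deleted index. After a deleted block it equals $(\gamma_k^{-1}-\gamma_{k-r}^{-1})(V_k-V_{k-1})$. At all other times it is zero.

Let $\eta^\circ_k(V)$ be $\eta_k(V)$ with the values at the exceptional times of $V$ set to zero. The weights $\gamma_k^{-1}-\gamma_{k-r}^{-1}$ are positive, decreasing and $O(k^{\beta-1})$. Summation by parts therefore gives
$$|\eta_k^\circ(V)|\lesssim\frac1k,\qquad\Big|\sum_{k=l+1}^n\eta_k^\circ(V)\Big|\lesssim\Gamma_l^{-1}\max_{l\le k\le n}|V_k-Q|. \tag{8}$$

For a pair of runs $(V,V')$, let $\mathcal E$ be the set of their exceptional times, so $|\mathcal E|\le2r$. Define
$$D_k=V_k-V_k',\qquad u_k=D_k/\gamma_k,\qquad J_k=\mathbf 1_{X_k\le V_{k-1}}-\mathbf 1_{X_k\le V'_{k-1}},$$
and let $\eta_k=\eta_k(V)-\eta_k(V')$, with $\eta_k^\circ$ defined likewise. For $k\ge2$,
$$u_k=u_{k-1}-J_k+\epsilon_k,\qquad\epsilon_k=b_kD_{k-1}+\eta_k,\qquad b_k=\gamma_k^{-1}-\gamma_{k-1}^{-1}. \tag{9}$$
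Here $b_k\asymp k^{\beta-1}$ and $0\le b_k-b_{k+1}\lesssim k^{\beta-2}$.

The variable $J_k$ is either zero or the sign of $D_{k-1}$. Put
$$h_k=\int_0^1f(V'_{k-1}+sD_{k-1})\,ds,\qquad p_k=h_k|D_{k-1}|=\mathbb P(J_k\ne0\mid\mathcal F_{k-1}).$$
Then $\xi_k=J_k-h_kD_{k-1}$ is a bounded martingale difference with conditional variance $p_k(1-p_k)$. Rearranging (9) gives
$$f_0D_{k-1}=u_{k-1}-u_k+\epsilon_k-\xi_k-(h_k-f_0)D_{k-1}. \tag{10}$$
This is the usual decomposition for averaged SGD (Polyak and Juditsky, 1992; Chen et al., 2023), applied to a difference of runs.

Let $\delta=f_0/(2c_f)$, so that $f\ge f_0/2$ on $[Q-\delta,Q+\delta]$.

**Lemma 6.1** *For initial values in a bounded set, $\mathbb P(\sup_y|Y_n(y)-Q|>\delta)\lesssim n^{-q}$. Every run satisfies $\|V_n-Q\|_q\lesssim\gamma_n^{1/2}$.*

**Proof** We may assume that $n$ is large. Suppose $Y_n(y)>Q+\delta$, and let $j$ be the smallest index such that $Y_k(y)>Q+\delta/2$ for all $j\le k\le n$. Then
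$$Y_n(y)-Y_j(y)\le S_j:=\sum_{k=j+1}^n\gamma_k(\tau-\mathbf 1_{X_k\le Q+\delta/2}).$$
The summands are independent, have negative mean, and do not depend on $y$. If $j\ge n/2$, we must have $S_j\ge\delta/4$. If $j<n/2$, we must have $S_j\ge-C$, whereas $\mathbb ES_j\le-c\Gamma_n$. Hoeffding's inequality bounds the two probabilities by $\exp(-cn^{2\beta-1})$ and $\exp(-cn^{2-2\beta})$. Summing over $j$ and treating the lower tail in the same way proves the first claim.

For the second claim it suffices to treat $Y$. Let $l=\lceil n/2\rceil$, and let $\mathcal G_k$ be the event that $|Y_j-Q|\le\delta$ for all $l\le j\le k$. On $\mathcal G_{k-1}$, the conditional mean of $Y_k-Q$ has modulus at most $\theta_k|Y_{k-1}-Q|$, where $\theta_k=1-f_0\gamma_k/2$. Put $\lambda=\gamma_n^{-1/2}$ and
$$c_k=\log\mathbb E\big[\cosh(\lambda(Y_k-Q))\mathbf 1_{\mathcal G_k}\big].$$
Hoeffding's lemma, the inequality $\cosh(\theta x)\le(\cosh x)^\theta$ for $\theta\in[0,1]$, and Jensen's inequality give
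$$c_k\le\theta_kc_{k-1}+\lambda^2\gamma_k^2/8\le\theta_kc_{k-1}+C\gamma_k .$$
Hence $c_n\le\lambda\delta e^{-c\Gamma_n}+C\lesssim1$. Outside $\mathcal G_n$, use the first claim and the deterministic bound $|Y_n-Q|\lesssim\Gamma_n$. ■

**Lemma 6.2** *(a) Every pair of runs satisfies $\|(|u_n|-1-2|\mathcal E|)_+\|_q\lesssim\Gamma_n^{-1}$.*

*(b) In Theorem 3.4, $I_n$ is a half-open interval, $\gamma_n\le L_n\le L_{n-1}$, and $\|L_n-\gamma_n\|_q\lesssim1/n$.*

**Proof** Define $\mathcal G_k$ as above, now requiring both runs, or the whole set $I_j$, to be within $\delta$ of $Q$. In each case we construct $e_k\ge0$ and $H_k\in\{0,1\}$ such that
$$e_k\le(e_{k-1}-\gamma_kH_k/4)_++C\gamma_k/k, \tag{11}$$
$$\mathbb P(H_k=1\mid\mathcal F_{k-1})\ge f_0(e_{k-1}+\gamma_k)/4\quad\text{on }\mathcal G_{k-1}\cap\{e_{k-1}>0\}. \tag{12}$$

For (a), take $H_k=|J_k|$ and $e_k=(|D_k|-K_k\gamma_k)_+$, where $K_k=1+2|\mathcal E\cap[1,k]|$. Then (12) is immediate, and (11) follows from
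$$|D_k|\le\max(|D_{k-1}|-\gamma_kH_k,\ \gamma_k)+\gamma_k(2\cdot\mathbf 1_{k\in\mathcal E}+C/k).$$

For (b), suppose inductively that $I_{k-1}=[z,z')$ has length at least $\gamma_k$. If $X_k\notin(z,z')$, the interval is translated. Otherwise $I_k-\tau\gamma_k=[z,X_k)\cup[X_k-\gamma_k,z'-\gamma_k)$. These two intervals overlap or abut, so $I_k$ is an interval of length
$$L_k=\max(\gamma_k,\ z'-X_k,\ X_k-z,\ L_{k-1}-\gamma_k)\in[\gamma_k,L_{k-1}].$$
Let $H_k$ indicate that $X_k$ falls in the middle half of $I_{k-1}$. On that event $L_k\le\max(\gamma_k,L_{k-1}-\gamma_k/4)$. Thus (11) and (12) hold with $e_k=L_k-\gamma_k$.

For $e>0$ we have $(e-\gamma/4)_+^q\le e^q-e^{q-1}\min(e,\gamma/4)$ and $(e+\gamma)\min(e,\gamma/4)\ge e\gamma/4$. By (11) and (12),
$$\|e_k\mathbf 1_{\mathcal G_k}\|_q\le\Big(1-\frac{f_0\gamma_k}{16q}\Big)\|e_{k-1}\mathbf 1_{\mathcal G_{k-1}}\|_q+\frac{C\gamma_k}k .$$
Iterating from $\lceil n/2\rceil$ gives $\|e_n\mathbf 1_{\mathcal G_n}\|_q\lesssim1/n$. Outside $\mathcal G_n$, use Lemma 6.1 and $e_n\lesssim\Gamma_n$. Since $n\gamma_n\asymp\Gamma_n$, both claims follow. ■

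We record the consequences
$$\|V_k-Q\|_q+\|V_k'-Q\|_q\lesssim\gamma_k^{1/2},\qquad\|u_k\|_q\lesssim1. \tag{13}$$

### 6.2 Conservation of the Phase

To compute the variance of $\sum_k\xi_k$ we use a Poisson equation, a standard device in stochastic approximation (Benveniste et al., 1990). Here it has an explicit solution. Let $g$ be the even function with
$$g(u)=u^2\quad(0\le u\le1),\qquad g(u)=g(u-1)+1-2\psi(u)/u\quad(u>1).$$
Then $g$ is locally Lipschitz, $0\le g(u)\le|u|$, and $|g'(u)|\lesssim1+|u|$ almost everywhere. For every $u\ne0$,
$$g(u-\operatorname{sgn}u)-g(u)=2\psi(u)/|u|-1\in[-1,1].$$
Since $p_k=h_k\gamma_{k-1}|u_{k-1}|$, the conditional mean of $g(u_{k-1}-J_k)-g(u_{k-1})$ is $2h_k\gamma_{k-1}\psi(u_{k-1})-p_k$. By (9),
$$p_k=2h_k\gamma_{k-1}\psi(u_{k-1})+g(u_{k-1})-g(u_k)+\chi_k+\rho_k. \tag{14}$$
Here $\chi_k$ is a bounded martingale difference with conditional variance at most $p_k$, and $|\rho_k|\lesssim(1+|u_{k-1}|+|u_k|)|\epsilon_k|$.

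Let $s_k$ be the number of deletions in $V$ up to time $k$ minus the number in $V'$. Put $M_{l,n}=\sum_{k=l+1}^n\xi_k$ and $\nu=\max(1-3\beta/2,(1-\beta)/4)$. Because $\beta>1/2$, we have $\nu<(1-\beta)/2$.

**Proposition 6.3** *For every pair of runs and $1\le l\le n$,*
$$\Big\|f_0\sum_{k=l+1}^nD_k+M_{l,n}\Big\|_q\lesssim n^\nu,\qquad\Big\|\sum_{k=l+1}^nD_k\Big\|_q\lesssim\Gamma_n^{1/2}, \tag{15}$$
$$\Big\|\sum_{k=l+1}^nb_kD_{k-1}\Big\|_q+\big\|d(u_n+\tau s_n-u_l-\tau s_l)\big\|_q\lesssim\Gamma_l^{-1/2}, \tag{16}$$
$$\Big\|\langle M_{l,n}\rangle-2f_0\sum_{k=l}^{n-1}\gamma_k\psi(u_k)\Big\|_q\lesssim\Gamma_n^{1/2}. \tag{17}$$
*The same bounds hold for two solutions of (1) started at time $l$ from $\mathcal F_l$-measurable points, provided (13) holds for $k\ge l$.*

**Proof** We use only (8)–(10), (13) and (14). By (13) and Hölder's inequality,
$$\|\epsilon_k\|_q+\|\rho_k\|_q\lesssim k^{-1}+\mathbf 1_{k\in\mathcal E},\qquad\|h_k-f_0\|_q\lesssim\gamma_k^{1/2},\qquad\|D_k\|_q+\|p_k\|_q\lesssim\gamma_k.$$
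Sum (10) and note that $\sum_{k\le n}(k^{-1}+\gamma_k^{3/2})\lesssim n^\nu$. This gives the first bound in (15), since shifting the index of $D$ costs $O(1)$. The second bound follows from (7).

Let $T_j=\sum_{k=l+1}^jD_{k-1}$, so that $\|T_j\|_q\lesssim j^{(1-\beta)/2}$. Then
$$\sum_{k=l+1}^nb_kD_{k-1}=b_nT_n+\sum_{k=l+1}^{n-1}(b_k-b_{k+1})T_k$$
has $L^q$ norm $O(l^{-(1-\beta)/2})$. Modulo one, (9) gives
$$u_n+\tau s_n-u_l-\tau s_l\equiv\sum_{k=l+1}^n(b_kD_{k-1}+\eta_k^\circ).$$
For $q\ge4$, (13) yields $\mathbb E\sup_k|V_k-Q|^q\lesssim\sum_k\gamma_k^{q/2}\lesssim1$. So (8) bounds the sum of the $\eta_k^\circ$ by $O(\Gamma_l^{-1})$ in $L^q$, and (16) follows.

Finally, sum (14). By (7), $\|\sum_k\chi_k\|_q\lesssim\Gamma_n^{1/2}$. The telescoping terms, the $\rho_k$, and the replacement of $h_k$ by $f_0$ contribute $O(n^\nu)$. Since $\sum_k\|p_k^2\|_q\lesssim1$, we obtain (17). ■

Theorems 3.2 and 3.3 need a sharper estimate when the phase is close to zero. Put $w_k=d(u_k)$. Call a time $k$ *good* if both runs are within $k^{-1/4}$ of $Q$ and $|u_k|\le4r+2$. Let $\sigma=\sigma_m$ be the first time $k\ge m$ that is not good. Lemmas 6.1 and 6.2 and Markov's inequality give, for every $q$,
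$$\mathbb P(\sigma_m<\infty)\lesssim m^{-q}. \tag{18}$$
Write $\mathbb E_m$ for conditional expectation given $\mathcal F_m$.

**Lemma 6.4** *There is a constant $m_0$ with the following property. If $m\ge m_0$ and the pair has no exceptional time after $m$, then on $\{\sigma>m\}$, for all $n\ge m$,*
$$\mathbb E_m\sup_{m\le k\le\sigma}|w_k-w_m|\lesssim\Gamma_m^{-1}+(w_m/\Gamma_m)^{1/2}+m^{-1/4}w_m, \tag{19}$$
$$\mathbb E_m\Big(\sum_{k=m+1}^{n\wedge\sigma}D_{k-1}\Big)^2\lesssim(w_m+\Gamma_m^{-1})\Gamma_n. \tag{20}$$

**Proof** For $m<k\le\sigma$, time $k-1$ is good. Hence
$$|u_{k-1}|+|u_k|\lesssim1,\quad|\epsilon_k|+|\rho_k|\lesssim k^{-1},\quad|h_k-f_0|\lesssim k^{-1/4},\quad|D_{k-1}|\lesssim p_k .$$
Let $A\le1/2$ be the left side of (19), and put $\omega=w_m+A+\Gamma_m^{-1}$. Sum (14) up to $n\wedge\sigma$ and use $\psi(u_k)\le w_k$. This gives
$$\mathbb E_m\sum_{k=m+1}^{n\wedge\sigma}p_k\lesssim(w_m+A)\Gamma_n+1+\log(n/m)\lesssim\omega\Gamma_n. \tag{21}$$
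Splitting the range of $k$ into dyadic blocks, we obtain for each fixed $x>1-\beta$
$$\mathbb E_m\sum_{m<k\le\sigma}k^{-x}p_k\lesssim\omega\,m^{1-\beta-x}. \tag{22}$$

For $m\le j\le\sigma$, (8) and (9) give
$$|w_j-w_m|\le\Big|\sum_{k=m+1}^jb_kD_{k-1}\Big|+C\Gamma_m^{-1}.$$
Substitute (10) and bound the resulting sums uniformly in $j$.

- The sum of $b_k(u_{k-1}-u_k)$ is $O(\Gamma_m^{-1})$ by summation by parts. The sum of $b_k|\epsilon_k|$ is also $O(\Gamma_m^{-1})$.
- The martingale $\sum b_k\xi_k$ has expected supremum $O((\omega/\Gamma_m)^{1/2})$, by Doob's inequality and (22) with $x=2-2\beta$.
- The sum of $b_k|h_k-f_0||D_{k-1}|$ has expectation $O(\omega m^{-1/4})$, by (22) with $x=5/4-\beta$.

Thus $A\lesssim\Gamma_m^{-1}+(\omega/\Gamma_m)^{1/2}+m^{-1/4}\omega$. Since $C(A/\Gamma_m)^{1/2}\le A/4+C^2/\Gamma_m$ and $m$ is large, the terms containing $A$ on the right can be absorbed. This proves (19) and shows that $\omega\lesssim w_m+\Gamma_m^{-1}$.

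For (20), sum (10) up to $n\wedge\sigma$. The terms $u_{k-1}-u_k+\epsilon_k$ contribute $O(1+\log(n/m))$, whose square is $O(\Gamma_n/\Gamma_m)$. The martingale has second moment $O(\omega\Gamma_n)$ by (21). For the last term, the Cauchy–Schwarz inequality and $\sum_kk^{-1/2-\beta}<\infty$ give
$$\Big(\sum k^{-1/4}|D_{k-1}|\Big)^2\le\sum k^{-1/2}|D_{k-1}|\cdot\sum|D_{k-1}|\lesssim\sum p_k,$$
and (21) applies again. ■

### 6.3 Proof of Theorem 3.1

We need a standard chaining bound. Let $\mathcal T_n$ be the set of multiples of $2^{-j}$ in $[0,1]$, where $n^3\le2^j<2n^3$. Write $\pi_i(t)=2^{-i}\lfloor2^it\rfloor$.

**Lemma 6.5** *Suppose that for some $\alpha>0$ and every $q$, the processes $G_n$ satisfy $\|G_n(t)-G_n(s)\|_q\lesssim|t-s|^\alpha+n^{-\alpha}$. Then, for $0\le i\le j$,*
$$\Big\|\max_{t\in\mathcal T_n}|G_n(t)-G_n(\pi_i(t))|\Big\|_q\lesssim2^{-i\alpha/2}+n^{-\alpha/2}.$$

**Proof** We may take $q\ge6/\alpha$. At level $k$ there are at most $2^k$ pairs $(\pi_k(t),\pi_{k-1}(t))$ of distinct points. So the left side is at most a constant times $\sum_{k=i+1}^j2^{k/q}(2^{-k\alpha}+n^{-\alpha})$. ■

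**Proof of Theorem 3.1** We may assume that $n$ is large. Let $M^{(m)}$ denote $M_{1,n}$ for the pair $(Y^{(m)},Y)$. For this pair,
$$(n-r)\Delta_{n,m}=\sum_{k=1}^nD_k+r(\bar Y_n-Y_{m-r}), \tag{23}$$
and the last term is bounded in $L^q$. By (15), for large $q$,
$$\Big\|\max_m\big|f_0(n-r)\Delta_{n,m}+M^{(m)}\big|\Big\|_q\lesssim n^{\nu+1/q}=o(\Gamma_n^{1/2}). \tag{24}$$

Set $Y^{(\infty)}=Y$ and $M^{(\infty)}=0$. For $m\le n$ and $m\le m'\le\infty$, the martingale of the pair $(Y^{(m)},Y^{(m')})$ is $M^{(m)}-M^{(m')}$. These runs agree up to time $m-r$. Thus (16) with $l=m-r$ gives
$$\|\psi(u_k)-\psi(\tau s_k)\|_q\lesssim\Gamma_m^{-1/2}\quad\text{for all }k.$$
For $m=r$ this bound holds trivially. Apart from at most $2r$ indices, $s_k=r$ for $m\le k<m'$ and $s_k=0$ otherwise. By (17),
$$\big\|\langle M^{(m)}-M^{(m')}\rangle-2f_0\psi(r\tau)(\Gamma_{m'\wedge n}-\Gamma_m)\big\|_q\lesssim\Gamma_n\Gamma_m^{-1/2}. \tag{25}$$

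Let $m_n=\lceil n^{1/3}\rceil$ and
$$G_n(t)=-(2f_0\Gamma_n)^{-1/2}M^{(m_n\vee\lfloor nt\rfloor)},\qquad0\le t\le1.$$
By (25) and polarization, the predictable covariation of $G_n(s)$ and $G_n(t)$ tends in probability to $\psi(r\tau)(1-(s\vee t)^{1-\beta})$. The martingale limit theorem and the Cramér–Wold device give the finite-dimensional limits in (3).

By (7), (25) and $\Gamma_{m'}-\Gamma_m\le\Gamma_{m'-m}$, Lemma 6.5 applies with $\alpha=(1-\beta)/12$. Each value $G_n(t)$ is also attained at a point of $\mathcal T_n$ within $1/n$ of $t$. Hence $G_n$ is asymptotically equicontinuous and $\|\sup_t|G_n(t)|\|_q\lesssim1$. Together with (24), this proves (3), and it proves (2) for the range $m\ge m_n$.

For $m<m_n$, (7) and (25) give
$$\|M^{(m)}-M^{(m_n)}\|_q\lesssim(\Gamma_{m_n}+\Gamma_n\Gamma_m^{-1/2})^{1/2}\lesssim\Gamma_n^{1/2}\Gamma_m^{-1/4}.$$
For large $q$ we have $\sum_m\Gamma_m^{-q/4}<\infty$. The maximum over $m<m_n$ therefore has $L^q$ norm $O(\Gamma_n^{1/2})$, which completes the proof of (2). ■

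### 6.4 Proof of Theorem 3.2

**Proof** By (23), it suffices to show that $\mathbb E(\sum_{k\le n}D_k)^2\lesssim\Gamma_n/\Gamma_m$ for the pair $(Y^{(m)},Y)$. For $m<m_0$ this follows from (15).

Let $m\ge m_0$. The gap is zero before the deleted block and $O(\gamma_m)$ within it. Moreover,
$$u_m=-\sum_{k=m-r+1}^m\frac{\gamma_k}{\gamma_m}(\tau-\mathbf 1_{X_k\le Y_{k-1}})\equiv-r\tau+O(1/m)\pmod1 .$$
Since $r\tau$ is an integer, $w_m\lesssim1/m\lesssim\Gamma_m^{-1}$. By (20), the event $\{\sigma_m=\infty\}$ contributes $O(\Gamma_n/\Gamma_m)$. By (15), (18) and the Cauchy–Schwarz inequality, its complement contributes $O(\Gamma_n/m)$.

For a replacement, $n\Delta^*_{n,m}=\sum_{k\le n}D_k$ and $u_m\in\{0,\pm1\}$. Hence $w_m=0$, and the same argument applies. ■

### 6.5 Proof of Theorem 3.3

**Proof** Here $\eta_k=0$ and $\mathcal E$ is empty. Modulo one, $u_n$ equals $\Theta_n=u_1+\sum_{k=2}^nb_kD_{k-1}$. By (16), $\Theta_n$ converges in every $L^q$ at rate $\Gamma_n^{-1/2}$, and hence almost surely. Let $U$ be the fractional part of the limit. By (17),
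$$\langle M_{1,n}\rangle/\Gamma_n\to2f_0U(1-U)\quad\text{almost surely}. \tag{26}$$
Now (5) follows from (15) and the martingale limit theorem.

Lemma 6.2 gives $\limsup|u_n|\le1$ almost surely. On $\{U>0\}$ we therefore have $u_k=U-\mathbf 1_{u_k<0}+o(1)$. Summation by parts and (15) give $\|n^{-1}\sum_{k\le n}u_k\|_q\lesssim\Gamma_n^{-1/2}$, so this average tends to zero almost surely. Thus the frequency of $\{u_k<0\}$ tends to $U$, and (ii) holds on $\{U>0\}$.

Since $D_n=y-y'-\sum_{k\le n}\gamma_kJ_k$, the runs can meet only for the stated values of $y-y'$. Once they meet, they stay together. It remains to show that they do meet almost surely on $\{U=0\}$. We do this in two steps.

*Step 1: if $U=0$, then $w_m=O(1/\Gamma_m)$.* Let $\mathcal B_j=\{U=0,\sigma_j=\infty\}$. On $\mathcal B_j$ we have $w_k\to0$, so $\sup_{k\ge m}|w_k-w_m|\ge w_m$. For $m\ge j\vee m_0$, (19) and Markov's inequality give
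$$\mathbb P(\mathcal B_j\mid\mathcal F_m)\lesssim(\Gamma_mw_m)^{-1}+(\Gamma_mw_m)^{-1/2}+m^{-1/4},$$
with a constant that does not depend on $j$. By Lévy's zero-one law, the left side tends to one almost surely on $\mathcal B_j$. In view of (18), there is a constant $R$ such that $\limsup_m\Gamma_mw_m<R$ almost surely on $\{U=0\}$.

*Step 2: a nonzero gap cannot keep the phase that small.* It suffices to show that each event
$$\mathcal A_j=\{D_k\ne0\text{ and }\Gamma_kw_k<R\text{ for all }k\ge j\}$$
is null. On $\mathcal A_j$ we have $U=0$. Almost surely $p_k(1-p_k)=(f_0+o(1))\gamma_k|u_{k-1}|$, so (26) forces $|u_m|\le1/2$ for infinitely many $m$. At such times $m\ge j$, we have $0<m|D_m|\le\Gamma_mw_m<R$.

Condition on $\mathcal F_m$, where $m\ge j$ is large and $z=|D_m|\in(0,R/m)$. Put $n=\lceil R/z\rceil>m$, so that $R\le nz\le2R$. With conditional probability at least
$$(1-|f|_\infty z)^n\ge e^{-4R|f|_\infty},$$
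we have $J_k=0$ for all $m<k\le n$. In that case $|D_n|=z\le\gamma_n/2$, and so $\Gamma_nw_n=\Gamma_nz/\gamma_n\ge nz\ge R$. This excludes $\mathcal A_j$.

Consequently, almost surely on $\mathcal A_j$, we have $\mathbb P(\mathcal A_j\mid\mathcal F_m)\le1-e^{-4R|f|_\infty}$ for infinitely many $m$. Lévy's zero-one law gives $\mathbb P(\mathcal A_j)=0$. ■

### 6.6 Proof of Theorem 3.4

**Proof** The claims about $I_n$ are Lemma 6.2(b). To prove (6), let $m=\lceil n^{1/3}\rceil$. For $t\in[0,1]$, let $V^t_k$, $k\ge m$, solve (1) from $V_m^t=\inf I_m+tL_m$.

For $t<1$, these are exactly the continuations of the runs started in $I_0$. Almost surely $X_k\ne V^1_{k-1}$ for all $k>m$, so $V_k^1=\lim_{t\uparrow1}V_k^t$. Thus every $V_k^t$ lies in the closure of $I_k$. Lemmas 6.1 and 6.2(b) then show that (13) holds for each pair $(V^t,V^s)$, uniformly in $s$ and $t$.

Define
$$G_n(t)=\frac1{na_n}\sum_{k=m+1}^n(V_k^t-V_k^0).$$
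The left side of (6) differs from $\sup G_n-\inf G_n$ by at most
$$(na_n)^{-1}\sum_{k\le m}L_k=O_{\mathbb P}(\Gamma_m\Gamma_n^{-1/2})=o_{\mathbb P}(1).$$

For the pair $(V^t,V^s)$ we have $u_m=(t-s)L_m/\gamma_m$, so $\|u_m-(t-s)\|_q\lesssim\Gamma_m^{-1}$. By (16) and (17),
$$\big\|\langle M_{m,n}\rangle-2f_0\psi(t-s)\Gamma_n\big\|_q\lesssim\Gamma_n\Gamma_m^{-1/2}. \tag{27}$$
Now $\psi(t-s)=|t-s|(1-|t-s|)=\mathbb E(B(t)-B(s))^2$. By (15), polarization and the martingale limit theorem, the finite-dimensional laws of $G_n$ converge to those of $B$. By (7), (15) and (27), Lemma 6.5 applies with $\alpha=\min((1-\beta)/12,(1-\beta)/2-\nu)$. Hence the range of $G_n$ over $\mathcal T_n$ converges in law to the range of $B$.

It remains to pass from $\mathcal T_n$ to $[0,1]$. Let $\mathcal C$ be a closed cell between adjacent grid points. The updates are piecewise translations, so the $\mathcal F_{k-1}$-measurable set $\{V^t_{k-1}:t\in\mathcal C\}$ has Lebesgue measure at most $L_0n^{-3}$. The probability that $X_k$ falls in this set at two different times $k\le n$ is $O(n^2\cdot n^{-6})$. There are at most $2n^3$ cells, so with probability $1-O(1/n)$ no cell is hit twice.

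On that event, each cell splits into at most two subintervals. Each of them contains an endpoint of the cell and is translated rigidly up to time $n$. Every value of $G_n$ is then within $L_0n^{-3}/a_n=o(1)$ of a value on $\mathcal T_n$. This proves (6). ■
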